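\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{A short proof of the limit theorem for\\ distributed sequential federated learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sites that cannot share their records can still estimate a common parameter to a prescribed accuracy, by sampling sequentially and pooling their final estimates. Wang, Zhang and Chang proposed such a procedure for generalized linear models and stated that it is asymptotically consistent and efficient. We give a short, self-contained derivation of its limiting behaviour. Each local stopping time eventually equals a function of the covariates alone, so the fixed-sample central limit theorem gives the coverage probability. A count of exceptional stages gives the expected sample size. Anscombe's theorem, uniform continuity in probability and last-time estimates are not needed. The argument finds the exact limits for heterogeneous sites. They take the values originally stated if and only if an explicit constant equals one. This is so when the sites have the same asymptotic covariance, but not in general.
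\end{abstract}

\noindent Keywords: Asymptotic efficiency; Conditioning; Fixed-size confidence set; Random weights; Stopping time

\section{Introduction}

When data are held at separate sites and only summaries may be exchanged, the accuracy of a pooled estimate has to be secured by decisions made locally. Sequential sampling is one way to do this. Each site recruits observations until its own estimate is precise enough, and the estimates are averaged with weights proportional to the sample sizes. \citet{WC18} developed this scheme for linear models. \citet{WZC} extended it to generalized linear models with site-specific nuisance parameters and a second stopping criterion for prediction. Their Theorem 2.1 asserts asymptotic consistency and efficiency in the sense of \citet{CR}. Our comments concern the arXiv text of that paper; a journal version is listed with it in the references.

The existing proof rests on two results from sequential analysis. The first is that the estimates are uniformly continuous in probability, so that the theorem of \citet{Ans} carries their asymptotic normality over to a random sample size. The second is consistency and efficiency at a single site, for which the proof is omitted by analogy with \citet{WC13}. Single-site results for logistic and generalized linear models go back to \citet{CM} and \citet{C96}, where the expected sample size is handled through last times and uniform integrability.

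In this paper we dispense with both results. The precision criterion of \citet{WZC} does not involve the responses, and the prediction criterion fails at only finitely many stages. Given the covariates, the sequential procedure is therefore eventually a fixed-sample procedure. The number of exceptional stages also provides an integrable bound for the normalized sample size. Beyond elementary convergence theorems, we use one moment inequality and Lyapunov's central limit theorem. The fixed-sample theory of the estimate is proved as well.

Several ingredients are borrowed. The first-crossing inequality is that of \citet{CR}. Counting exceptional stages is the idea of complete convergence \citep{HR}. Stopping rules that depend only on the regressors were analysed conditionally, in linear models, by \citet{YMW}. The expansion of the score is classical \citep[see][]{FK}.

The original theorem cannot be proved exactly as printed, because it is false for some heterogeneous sites. We compute its three limits without any homogeneity assumption, and recover the printed values in every case in which they are correct. We also make explicit a condition on the prediction criterion, which holds automatically for the usual criteria based on the area under the ROC curve (AUC). Section 2 states the results, Section 3 gives a counterexample to the unrestricted statement, and the Appendix contains the proofs.

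\section{Federated sequential estimation}

There are $M$ sites. Site $j$ observes $(x_{ji},y_{ji})$, $i\ge1$, with $x_{ji}\in\mathbb R^{p_j}$. All pairs are independent. They need not be identically distributed, so both fixed and random covariates are allowed. The model is
\[
E(y_{ji}\mid x_{ji})=\mu(x_{ji}^\top\beta_{j0}),\qquad
\mathrm{var}(y_{ji}\mid x_{ji})=\nu(x_{ji}^\top\beta_{j0}),
\]
with the usual smoothness $\mu\in C^2$, $\nu\in C^1$ and $\nu>0$. The function $\nu$ may depend on the site. The first $p_0$ coordinates of $\beta_{j0}$ form the common parameter $\theta_0=L_j\beta_{j0}$, where $L_j=(I_{p_0},0)$.

\subsection{Sequential estimate at one site}

Put $\epsilon_{ji}=y_{ji}-\mu(x_{ji}^\top\beta_{j0})$, $h=\dot\mu/\nu$, and
\[
\Sigma_{jk}(\beta)=\sum_{i=1}^k (h\dot\mu)(x_{ji}^\top\beta)\,x_{ji}x_{ji}^\top,\qquad
\Sigma_{jk}=\Sigma_{jk}(\beta_{j0}).
\]
We use the two conditions of \citet{WZC}, with the bounds understood to be uniform in $i$.
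\begin{description}
\item[(A1)] The norms $\|x_{ji}\|$ are bounded by a constant, and $\sup_iE|\epsilon_{ji}|^\zeta<\infty$ for some $\zeta>2$.
\item[(A2)] Almost surely, $\Sigma_{jk}/k$ tends to a nonrandom positive definite matrix $\Sigma_j$.
\end{description}
The maximum quasi-likelihood estimate $\tilde\beta_{jk}$ is a root of
\begin{equation}\label{score}
\sum_{i=1}^k h(x_{ji}^\top\beta)\{y_{ji}-\mu(x_{ji}^\top\beta)\}x_{ji}=0
\end{equation}
whenever there is one, and $\tilde\theta_{jk}=L_j\tilde\beta_{jk}$. If there are several roots, a strongly consistent choice is meant, as usual. The Appendix shows that such a choice exists.

Let $a^2$ be the $1-\alpha$ quantile of $\chi^2_{p_0}$, and split it as $a^2=\sum_j\tilde a_j^2$ with $\tilde a_j>0$. Let $v_{jk}$ be the variance, or estimated variance, of a prediction measure computed from the first $k$ observations at site $j$. Its tolerance $c>0$, written $(d_2/a_p)^2$ in the original paper, is fixed. Define $g_{jk}=\lmax(L_j\Sigma_{jk}^{-1}L_j^\top)$, with $g_{jk}=\infty$ if $\Sigma_{jk}$ is singular. For an initial size $n_0$ and a precision $d_1>0$, the stopping rule of \citet{WZC} is
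\begin{equation}\label{rule}
\tilde N_j=\inf\{k\ge n_0:\ \tilde a_j^2g_{jk}\le d_1^2\ \text{ and }\ v_{jk}\le c\}.
\end{equation}
Their proof does not discuss the second inequality. What we need from it is the following.
\begin{description}
\item[(A3)] $\sum_kP(v_{jk}>c)<\infty$.
\end{description}

\begin{remark}\rm
For logistic regression with the AUC criterion, (A3) is no extra restriction. If $v_{jk}$ is the exact variance of the bounded, consistent AUC estimate, it is nonrandom and tends to zero. If it is the estimate of \citet{HM} or \citet{DDC}, it is at most $1/m_0+1/m_1$ once the class counts $m_0,m_1$ are at least two. By (A1), both class probabilities exceed some $q>0$. Inequality \eqref{cc} of the Appendix then gives $\sum_kP\{\min(m_0,m_1)<qk/2\}<\infty$, and (A3) follows.

For any other measure, (A3) holds if $v_{jk}$ is nonrandom and tends to zero, or, by Markov's inequality, if $kv_{jk}$ is bounded in $L^s$ for some $s>1$. Some condition is unavoidable. Let $T$ be a finite function of the first observation with $ET=\infty$. Raising $v_{jk}$ above $c$ for $k\le T$ alters only finitely many terms, but makes $E\tilde N_j=\infty$.
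\end{remark}

Write
\[
V_j=L_j\Sigma_j^{-1}L_j^\top,\qquad \lambda_j=\lmax(V_j),\qquad t_j=\tilde a_j^2\lambda_j .
\]

\begin{lemma}\label{site}
Under (A1)--(A3), as $d_1\to0$,
\begin{itemize}
\item[(a)] $d_1^2\tilde N_j\to t_j$ almost surely and in $L^1$;
\item[(b)] $\tilde N_j^{1/2}(\tilde\theta_{j\tilde N_j}-\theta_0)\to N(0,V_j)$ in distribution.
\end{itemize}
\end{lemma}
The proof is in Appendix A.

\subsection{Combining the estimates from the sites}

After all sites have stopped, set
\[
\hat N=\sum_j\tilde N_j,\quad \rho_j=\frac{\tilde N_j}{\hat N},\quad
\hat\theta=\sum_j\rho_j\tilde\theta_{j\tilde N_j},\quad
\tilde\Sigma=\sum_j\rho_j^2L_j\Sigma_{j\tilde N_j}^{-1}L_j^\top .
\]
The confidence ellipsoid, whose longest axis has length $2d_1$, is
\begin{equation}\label{region}
R_{\hat N}=\left\{z:\ (z-\hat\theta)^\top\tilde\Sigma^{-1}(z-\hat\theta)\le\frac{d_1^2\hat N}{\lmax(\hat N\tilde\Sigma)}\right\}.
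\end{equation}
Its limiting behaviour is governed by the constants
\[
t=\sum_jt_j,\qquad V=\sum_j\frac{t_j}{t}V_j,\qquad \mu_*=\lmax(V),\qquad \kappa=\frac{t}{a^2\mu_*}.
\]

\begin{theorem}\label{main}
Under (A1)--(A3),
\begin{align*}
&(i)\quad \lim_{d_1\to0}\frac{d_1^2\hat N}{a^2\mu_*}=\kappa\quad\text{almost surely},\\
&(ii)\quad \lim_{d_1\to0}P(\theta_0\in R_{\hat N})=P(\chi^2_{p_0}\le\kappa a^2),\\
&(iii)\quad \lim_{d_1\to0}\frac{d_1^2E(\hat N)}{a^2\mu_*}=\kappa .
\end{align*}
If $\kappa=1$, and in particular if $V_1=\cdots=V_M$, these limits are $1$, $1-\alpha$ and $1$. If $\kappa\ne1$, each limit differs from the corresponding value.
\end{theorem}

The proof is in Appendix B. The values $1$, $1-\alpha$ and $1$ are the conclusions of Theorem 2.1 of \citet{WZC}. Their normalizing constant is $\lmax(\sum_j\rho_jV_j)$, which tends to $\mu_*$ almost surely, so it makes no difference which of the two is used. Their proof uses a single eigenvalue for every site and for the combination. It thus takes for granted that $\lambda_1=\cdots=\lambda_M=\mu_*$, which implies $\kappa=1$.

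\begin{remark}\rm
A change of weights protects the coverage for every $\kappa$. Replace $\rho_j$ by $w_j=\tilde a_j^2/a^2$ in $\hat\theta$ and $\tilde\Sigma$. By Lemma \ref{site}, $(\hat\theta-\theta_0)/d_1$ is asymptotically centred normal with covariance $\sum_jw_j^2V_j/t_j=\lim\tilde\Sigma/d_1^2$. By \eqref{rule}, $\lmax(\tilde\Sigma)\le\sum_jw_j^2d_1^2/\tilde a_j^2=d_1^2/a^2$. The threshold in \eqref{region} is then at least $a^2$, and the limiting coverage is at least $1-\alpha$.
\end{remark}

\subsection{Adaptive sampling and estimated information}

This subsection is not needed for Theorem \ref{main}. The A-optimal selection rule written down by \citet{WZC} depends only on the covariates and $\beta_{j0}$. Conditionally on the covariates in the pools, it produces a fixed design. Hence (i) and (ii) hold for it whenever our assumptions hold conditionally, with nonrandom $\Sigma_j$. For (iii) it suffices, in addition, that the count $B$ in Appendix A be integrable. With dependent covariates this does not follow from (A1)--(A3), since the design could begin with a run of zero vectors of infinite expected length.

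Rule \eqref{rule} evaluates the information at the true parameter, as in the original theorem. In applications an estimate is substituted. The stopping time then depends on the responses, and one maximal inequality must be added to the argument.

\begin{proposition}\label{plug}
Assume (A1)--(A3), and replace $\Sigma_{jk}$ by $\Sigma_{jk}(\tilde\beta_{jk})$ in $g_{jk}$ and $\tilde\Sigma$. Then (i) and (ii) of Theorem \ref{main} remain true. So does (iii) if the link is canonical, that is, if $h$ is constant, as in logistic regression.
\end{proposition}
The proof is in Appendix C.

\section{Numerical illustration}

Take two sites with $p_0=p_1=p_2=1$ and $\tilde a_1^2=\tilde a_2^2=a^2/2$. Let $y_{ji}=\theta_0x_{ji}+\epsilon_{ji}$ with standard normal errors, $x_{1i}=1$ and $x_{2i}=u^{-1/2}$. Take any nonrandom $v_{jk}$ tending to zero. All the conditions hold, with $V_1=1$, $V_2=u$ and $\kappa=(1+u)^2/\{2(1+u^2)\}$. Table \ref{tab} evaluates the limit in Theorem \ref{main}(ii).

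\begin{table}[h]
\centering
\caption{Limiting coverage of the nominal 95\% interval.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$u$ & 1 & 2 & 4 & 9 & $\to\infty$\\
$\kappa$ & 1 & $9/10$ & $25/34$ & $25/41$ & $1/2$\\
Coverage & 0.950 & 0.937 & 0.907 & 0.874 & 0.834\\
\hline
\end{tabular}
\end{table}

The case $u=9$ can be checked without the theorem. The sample sizes are nonrandom, and each local estimate is normal and unbiased with variance asymptotic to $2d_1^2/a^2$. The weights tend to $0.1$ and $0.9$, so $\mathrm{var}(\hat\theta)\sim1.64\,d_1^2/a^2$. The interval $\hat\theta\pm d_1$ therefore has limiting coverage $P\{|N(0,1)|\le1.96/\sqrt{1.64}\}\approx0.874$.

More generally, when $p_0=1$ we have $\kappa=(\sum_jw_j\lambda_j)^2/\sum_jw_j\lambda_j^2$, which is less than one unless all the $\lambda_j$ agree. In higher dimensions $\kappa$ can exceed one. Equal $\tilde a_j$ with $V_1=\mathrm{diag}(1,1/3)$ and $V_2=\mathrm{diag}(1/3,1)$ give $\kappa=3/2$.

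\section{Discussion and conclusion}

The limit theory of rule \eqref{rule} reduces to fixed-sample theory through one random variable, the number of exceptional stages. Because it is finite, the stopping time is eventually determined by the covariates. Because it is integrable, the expected sample size follows by dominated convergence. Heterogeneity enters the three limits only through $\kappa$, and it can be prevented from lowering the coverage by using the weights $\tilde a_j^2/a^2$. We have kept the prediction tolerance fixed, as the original theorem does, and have not treated designs that adapt to past responses.

\section*{Appendix}
\section*{Proofs of main results}

The letter $C$ stands for a finite nonrandom constant that may change from line to line. We use two classical facts about independent centred random vectors $\xi_i$ and an exponent $\zeta>2$ \citep[see][]{CT}.

First, if $\sup_iE\|\xi_i\|^\zeta<\infty$, the Marcinkiewicz--Zygmund inequality gives $E\|\sum_{i\le k}\xi_i\|^\zeta\le Ck^{\zeta/2}$. By Markov's inequality,
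\begin{equation}\label{cc}
\sum_kP\Big(\Big\|\sum_{i\le k}\xi_i\Big\|>\eta k\Big)<\infty\qquad\text{for every }\eta>0 .
\end{equation}
In particular, $k^{-1}\sum_{i\le k}\xi_i\to0$ almost surely.

Second, if $k^{-1}\sum_{i\le k}\mathrm{cov}(\xi_i)\to\Sigma$ and $k^{-\zeta/2}\sum_{i\le k}E\|\xi_i\|^\zeta\to0$, then $k^{-1/2}\sum_{i\le k}\xi_i\to N(0,\Sigma)$ in distribution. This is Lyapunov's theorem.

\subsection*{A. Properties of the procedure at site $j$}

We drop the index $j$, so that $V$ and $t$ here mean $V_j$ and $t_j$. Write $d=d_1$, $X=(x_1,x_2,\dots)$ and $\delta=\lmin(\Sigma)/2$. We begin with the standard fixed-sample result.

\medskip
\noindent{\bf Lemma A1.} {\it Equation \eqref{score} has a strongly consistent sequence of roots. For any such sequence and almost every $X$, the conditional law of $k^{1/2}(\tilde\beta_k-\beta_0)$ given $X$ tends to $N(0,\Sigma^{-1})$.}

\medskip
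\noindent{\bf Proof.} The roots are the stationary points of
\[
Q_k(\beta)=\frac1k\sum_{i\le k}\int_0^{x_i^\top\beta}h(z)\{y_i-\mu(z)\}\,dz .
\]
Its gradient at $\beta_0$ is $s_k=k^{-1}\sum_{i\le k}h(x_i^\top\beta_0)\epsilon_ix_i$, and its negative Hessian is
\[
J_k(\beta)=\frac{\Sigma_k(\beta)}k-\frac1k\sum_{i\le k}\dot h(x_i^\top\beta)\{y_i-\mu(x_i^\top\beta)\}x_ix_i^\top .
\]
By \eqref{cc} and (A2), almost surely $s_k\to0$, $J_k(\beta_0)\to\Sigma$ and $\limsup k^{-1}\sum_{i\le k}|y_i|\le C$. The $x_i$ are bounded, and $h\dot\mu$, $\dot h\mu$ and $\dot h$ are uniformly continuous on compact sets. Hence, almost surely,
\begin{equation}\label{hess}
\limsup_{k\to\infty}\ \sup_{\|\beta-\beta_0\|\le r}\|J_k(\beta)-\Sigma\|\le\omega(r),
\end{equation}
where $\omega$ is nonrandom and $\omega(r)\to0$ as $r\to0$.

Fix $r$ with $\omega(r)<\delta$, and let $b_k$ maximize $Q_k$ on the ball $\|\beta-\beta_0\|\le r$. For large $k$ we have $\lmin(J_k)\ge\delta$ on this ball, so Taylor's formula gives
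\begin{equation}\label{root}
0\le Q_k(b_k)-Q_k(\beta_0)\le\|s_k\|\,\|b_k-\beta_0\|-\tfrac12\delta\|b_k-\beta_0\|^2 .
\end{equation}
Thus $\|b_k-\beta_0\|\le2\|s_k\|/\delta\to0$. Eventually $b_k$ is interior, and so it is a root.

For any strongly consistent roots $\tilde\beta_k$, let $H_k$ be the average of $J_k$ over the segment from $\beta_0$ to $\tilde\beta_k$. By the fundamental theorem of calculus and \eqref{hess}, almost surely
\begin{equation}\label{lin}
H_k(\tilde\beta_k-\beta_0)=s_k\ \text{ for large }k,\qquad H_k\to\Sigma .
\end{equation}
Given $X$, the summands of $ks_k$ are independent and centred, with total covariance $\Sigma_k$. The series $\sum_ii^{-\zeta/2}E(|\epsilon_i|^\zeta\mid X)$ has finite mean, so Kronecker's lemma gives Lyapunov's condition for almost every $X$. Therefore $k^{1/2}s_k\to N(0,\Sigma)$ conditionally on $X$, and \eqref{lin} completes the proof.\footnote{The original paper prints the weight in \eqref{score} at $\beta_j$ rather than at the estimate. If the weight is frozen at the true value, use $h(x_i^\top\beta_0)$ for $h$ in the $i$th term of $Q_k$ and $J_k$. The term in $\dot h$ disappears and the proof is otherwise the same.}\eop

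\noindent{\bf Proof of Lemma \ref{site}.} Call stage $k$ \emph{bad} if $\lmin(\Sigma_k)<\delta k$ or $v_k>c$, and let $B$ be the number of bad stages. By bounded convergence, $E\Sigma_k/k\to\Sigma$. For large $k$, the event $\lmin(\Sigma_k)<\delta k$ therefore forces $\|\Sigma_k-E\Sigma_k\|>\delta k/2$. By \eqref{cc} and (A3),
\[
EB=\sum_kP(k\text{ is bad})<\infty .
\]

\emph{Almost sure limit.} Let $n=\inf\{k\ge n_0:\tilde a^2g_k\le d^2\}$, which depends on the data only through $X$. Since every $g_k$ is positive and $kg_k\to\lambda$, almost surely $n$ is finite and tends to infinity as $d\to0$. Once $n>n_0$,
\[
\tilde a^2ng_n\le d^2n<\tilde a^2ng_{n-1},
\]
so $d^2n\to\tilde a^2\lambda=t$. As $B$ is finite, stage $n$ is eventually not bad. Consequently,
\begin{equation}\label{equal}
\tilde N=n\quad\text{for all sufficiently small $d$, almost surely,}
\end{equation}
and $d^2\tilde N\to t$ almost surely.

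\emph{Limit in mean.} Put $k_0=n_0+\lceil\tilde a^2/(\delta d^2)\rceil$. At least one stage $k$ among $k_0,\dots,k_0+B$ is not bad. At that stage $g_k\le1/(\delta k)\le d^2/\tilde a^2$ and $v_k\le c$, so $\tilde N\le k_0+B$. For $d\le1$ this gives
\begin{equation}\label{dom}
d^2\tilde N\le\tilde a^2/\delta+n_0+1+B ,
\end{equation}
and dominated convergence proves (a).

\emph{Limit in distribution.} Given $X$, the index $n$ is nonrandom and tends to infinity. By Lemma A1, $n^{1/2}(\tilde\theta_n-\theta_0)\to N(0,V)$ conditionally on $X$, and hence unconditionally by bounded convergence. By \eqref{equal}, $P(\tilde N\ne n)\to0$, which proves (b).\eop

\subsection*{B. Proof of Theorem \ref{main}}

Summing Lemma \ref{site}(a) over the sites gives $d_1^2\hat N\to t=\kappa a^2\mu_*$ almost surely and in $L^1$. This proves (i) and (iii).

The same lemma gives $\rho_j\to t_j/t$ almost surely. By (A2), Lemma \ref{site}(b), the independence of the sites and Slutsky's theorem,
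\begin{align*}
\hat N\tilde\Sigma&=\sum_j\rho_jL_j(\Sigma_{j\tilde N_j}/\tilde N_j)^{-1}L_j^\top\longrightarrow V&&\text{almost surely},\\
\hat N^{1/2}(\hat\theta-\theta_0)&=\sum_j\rho_j^{1/2}\,\tilde N_j^{1/2}(\tilde\theta_{j\tilde N_j}-\theta_0)\longrightarrow N(0,V)&&\text{in distribution}.
\end{align*}
At $z=\theta_0$, the quadratic form in \eqref{region} thus tends in distribution to $\chi^2_{p_0}$, while the threshold tends almost surely to $t/\mu_*=\kappa a^2$. This proves (ii).

The $\chi^2_{p_0}$ distribution function is strictly increasing on $(0,\infty)$, so the limit in (ii) is $1-\alpha$ exactly when $\kappa=1$. Finally, if the $V_j$ coincide, then $\lambda_j=\mu_*$ for all $j$, so $t=a^2\mu_*$ and $\kappa=1$.\eop

\subsection*{C. Proof of Proposition \ref{plug}}

We use the notation of Appendix A. By uniform continuity, $\sup_k\|\Sigma_k(\beta)-\Sigma_k\|/k\to0$ as $\beta\to\beta_0$, uniformly in $X$. Hence $\Sigma_k(\tilde\beta_k)/k\to\Sigma$ almost surely, and the pathwise argument above again gives $d^2\tilde N\to t$ almost surely.

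For asymptotic normality we follow \citet{Ren}. Put $m=\lceil t/d^2\rceil$ and $Z_k=ks_k$. The increments of $Z_k$ are independent and centred, with bounded variances. For $\eta,\tau>0$, Kolmogorov's maximal inequality, applied on each side of $m$, gives
\[
P(\|Z_{\tilde N}-Z_m\|>\eta m^{1/2})\le P(|\tilde N-m|>\tau m)+C\tau/\eta^2 .
\]
Let $d\to0$ and then $\tau\to0$. It follows that $\tilde N^{-1/2}Z_{\tilde N}$ has the same limit law $N(0,\Sigma)$ as $m^{-1/2}Z_m$. With \eqref{lin}, this yields Lemma \ref{site}(b), and Appendix B gives (i) and (ii).

If $h$ is constant, then $J_k(\beta)=\Sigma_k(\beta)/k$ and $Q_k$ is concave. Choose $r$ so that $\|\Sigma_k(\beta)-\Sigma_k\|\le\delta k/2$ whenever $\|\beta-\beta_0\|\le r$. Call stage $k$ bad also when $\|s_k\|\ge\delta r/4$. By \eqref{cc}, $EB$ is still finite. At a stage that is not bad, $\lmin(J_k)\ge\delta/2$ on the ball, and \eqref{root} with $\delta/2$ in place of $\delta$ puts $b_k$ in its interior. Thus $b_k$ is a strict local maximum of a concave function, and so it is the only root. Hence $\lmin\{\Sigma_k(\tilde\beta_k)\}\ge\delta k/2$. The bound \eqref{dom} now holds with $\delta/2$ in place of $\delta$, and (iii) follows.\eop

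\end{document}
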